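\documentclass[a4paper,10pt,aps,preprint,nofootinbib,pre]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\kmax}{k_\mathrm{max}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\title{The subgraphs that determine the largest non-backtracking eigenvalue\\
of a network, up to a sharp logarithmic factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The largest eigenvalue $\mu$ of the non-backtracking matrix fixes the
message-passing threshold of percolation and non-recurrent epidemics. In
empirical networks it is often set by a dense $K$-core or by a group of
overlapping hubs. Here we identify a family of subgraphs that accounts for
$\mu$, up to a logarithmic factor, in every connected network with more edges
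than nodes. Its members, which we call coarse cores, are two-sided cores whose
nodes are replaced by trees. Each has a strength $[(a-1)(b-1)]^{1/(2\ell)}$,
given by two degrees and one length. If $\kappa$ is the largest strength in
the network, we prove that $\kappa\le\mu\le(2+o(1))\,\kappa\ln\kappa$ as
$\kappa\to\infty$, uniformly in the size and the degrees of the network, and
that the constant $2$ is optimal. For large $\mu$, almost all of the edge
centrality defined by the principal eigenvector lies on coarse cores of
strength above $\mu/(\ln\mu)^2$. We also locate the point at which trees
become necessary. Single nodes give $\mu$ up to a logarithmic factor when
$\mu$ exceeds the square root of the maximum degree by a fixed factor, while
just below that value trees of unbounded depth can be required.
\end{abstract}

\maketitle

\section{Introduction}

The non-backtracking (NB) matrix~\cite{Hashimoto} generates the walks on a
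network that never reverse their last step. The inverse of its largest
eigenvalue $\mu$ is the message-passing estimate of the percolation
threshold~\cite{Karrer,Hamilton}, and its eigenvectors are used to detect
communities~\cite{Krzakala}, to rank nodes~\cite{Martin} and to choose targets
for immunization~\cite{Torres}. To interpret any of these results one must
know which part of the network is responsible for $\mu$. If that part is a
small subgraph, the predicted threshold may say little about the rest.

Martin, Zhang and Newman~\cite{Martin} observed that a clique can play this
role. Pastor-Satorras and Castellano~\cite{PSC} found a second mechanism, in
which $n$ hubs share $K$ neighbors, and proposed the heuristic formula
\begin{equation}
  \mu\simeq\max\{\mu^\mathrm{un},\ \mu^\mathrm{oh},\ \mu^\mathrm{core}\}.
  \label{eq:psc}
\end{equation}
Here $\mu^\mathrm{un}=\sum_{ij}(k_i-1)A_{ij}(k_j-1)/\sum_jk_j(k_j-1)$ is an
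estimate for uncorrelated networks, in terms of the adjacency matrix $A$ and
the degrees $k_i$. The term $\mu^\mathrm{oh}=\sqrt{(n-1)(K-1)}$ comes from the
best set of overlapping hubs, and $\mu^\mathrm{core}$ is the eigenvalue of the
maximum $K$-core. The formula works well on 109 empirical networks. Tim\'ar
and coworkers later treated degree correlations~\cite{Timar21} and a
prescribed finite subgraph inserted in an infinite tree-like
network~\cite{Timar23}. These works compute the effect of a given structure.
They leave open the inverse question: which structures \emph{must} be present
when $\mu$ is large?

The closest rigorous results that we know are of two kinds. Dense subgraphs
give lower bounds on $\mu$~\cite{AHL,Hoory,Hsieh,Eisner}. For the adjacency
matrix there is also a converse, since its largest eigenvalue is within a
logarithmic factor of the edge density between two sets of
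nodes~\cite{KV,BN,BL}. This converse does not settle the NB problem. The dense
pair that it produces may be a star, which supports no long NB walks, and we
shall see that $\mu$ can be arbitrarily large while every structure of bounded
depth is trivial.

In this paper we answer the inverse question up to a logarithmic factor, which
we show to be asymptotically exact for our family of subgraphs. No randomness,
tree-likeness or bound on the degrees is assumed.

Throughout, $G$ is a finite, simple, connected network with $N$ nodes and more
than $N$ edges, so that $\mu>1$. We fix a nonzero, non-negative principal
eigenvector $v$ of the NB matrix. It defines the NB centrality
$x$~\cite{Martin}:
\begin{equation}
  \mu\,v_{i\to l}=\sum_{j\sim i,\ j\ne l}v_{j\to i},
  \qquad
  x_i=\sum_{j\sim i}v_{j\to i}.
  \label{eq:eigen}
\end{equation}
We write $\kmax$ for the maximum degree and $\Lambda$ for the largest
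eigenvalue of $A$.

\section*{Results}

\subsection*{Coarse cores}

A \emph{rooted forest} $F$ is a collection of node-disjoint trees contained in
$G$, each with a distinguished root. A \emph{link} is a directed edge $i\to j$
of $G$ that joins two nodes of $F$ and is not an edge of $F$. It is
\emph{sent} by the tree containing $i$ and \emph{received} by the tree
containing $j$. These two trees may coincide. The link has \emph{type} $(s,t)$
if $i$ is at depth $s$ and $j$ is at depth $t$. Its \emph{route} is the walk
that descends from the first root to $i$, crosses to $j$ and climbs to the
second root. The route has length $\ell=s+t+1$.

A \emph{coarse core} is a rooted forest together with a nonempty set of links
of one type, such that, for some integers $a,b\ge2$:
\begin{itemize}
  \item every tree that sends one of these links sends at least $a$ of them;
  \item every tree that receives one of these links receives at least $b$ of
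  them.
\end{itemize}
We call $\ell$ the \emph{length} of the core and
\begin{equation}
  [(a-1)(b-1)]^{1/(2\ell)}
  \label{eq:strength}
\end{equation}
its \emph{strength}. We denote by $\kappa$ the largest strength of a coarse
core in $G$, and by $\kappa_1$ the largest strength of a core of length one.
Cores of length one are the two-sided cores used in the search for dense
directed subgraphs~\cite{Ma}. Passing from nodes to trees is the operation of
taking a shallow minor~\cite{NO}, with parallel edges and loops retained.

The characteristic subgraphs of Ref.~\cite{PSC} are special cases. A $K$-core
has $\ell=1$ and $a=b=K$, hence strength $K-1$. In particular any cycle shows
that $\kappa\ge\kappa_1\ge1$. Overlapping hubs have $\ell=1$, $a=K$ and $b=n$,
hence strength $\mu^\mathrm{oh}$. A hub that lies in $T$ triangles gives a
core with a single tree, the star of the hub, and $2T$ links of type $(1,1)$.
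Its strength $(2T-1)^{1/3}$ explains the cube root obtained in Ref.~\cite{PSC}
for an integrated hub.

Longer cores can invalidate Eq.~\eqref{eq:psc} by a power of $N$. Join two
hubs by $K$ internally disjoint paths of length three, and attach a clique on
four nodes to one hub by a single edge. Then $N=2K+6$, $\mu^\mathrm{core}=2$,
$\mu^\mathrm{oh}=1$, and $\mu^\mathrm{un}\to2$ as $K\to\infty$. The stars of
the two hubs, however, form a coarse core with $\ell=3$ and $a=b=K$. By the
next theorem, $\mu\ge(K-1)^{1/3}$.

\subsection*{Largest eigenvalue of an arbitrary network}

Our main result says that a large value of $\mu$ is always accompanied by a
coarse core of nearly the same strength.

\begin{theorem}
\label{thm:main}
For every connected network with more edges than nodes,
\begin{equation}
  \kappa\le\mu\le10\,\kappa\,(10+\ln\kappa).
  \label{eq:explicit}
\end{equation}
Uniformly over all such networks,
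\begin{equation}
  \mu\le(2+o(1))\,\kappa\ln\kappa\qquad\text{as }\kappa\to\infty.
  \label{eq:sharp}
\end{equation}
There is a sequence of networks with $\kappa\to\infty$ and
$\mu=(2+o(1))\,\kappa\ln\kappa$.
\end{theorem}

Neither $N$ nor $\kmax$ appears in these bounds. In particular, $\mu$ is
bounded on a family of networks if and only if $\kappa$ is, and
$\ln\mu/\ln\kappa\to1$ whenever $\mu\to\infty$.

The lower bound is a count of walks (Method~\ref{m:walks}). For the upper
bound, every node spreads its centrality through the network with a damping
factor $p$ per step, and each node joins the tree of the source that it feels
most strongly (Method~\ref{m:forest}). If there is no strong core, the links
of any one length carry little weight (Methods~\ref{m:pruning}
and~\ref{m:class}). The eigenvalue equation forces the total weight to be
large, so much of it must lie on long routes. But the weight of a long route
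grows quickly with $p$. This gives a differential inequality whose solutions
diverge at a finite value of $p$, which is impossible on a finite network
(Method~\ref{m:upper}). The extremal networks are constructed in
Method~\ref{m:optimal}.

The argument is constructive. Once $x$ is known, a core whose strength
satisfies Eqs.~\eqref{eq:explicit} and~\eqref{eq:sharp} in place of $\kappa$
is found by pruning at most $N^2$ forests.

\subsection*{Localization of the centrality on coarse cores}

Coarse cores also account for the eigenvector. To state this for arbitrary
networks we need a suitable measure of where the eigenvector sits. The weights
$x_i^2$ will not do: attaching many leaves to one node moves almost all of
$\sum_ix_i^2$ onto the leaves, without changing $\mu$ or the vector $v$ on the
old edges. We use instead the \emph{edge centrality}
\begin{equation}
  \pi_{ij}=\frac{v_{i\to j}\,v_{j\to i}}{Z},
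  \qquad Z=\sum_{\{i,j\}}v_{i\to j}\,v_{j\to i},
  \label{eq:pi}
\end{equation}
where the sum runs over undirected edges. This is the stationary distribution
of the NB walk of maximal entropy~\cite{Parry}. For a set of edges $\cE$, let
$\pi(\cE)$ be its total centrality.

\begin{theorem}
\label{thm:local}
Let $\cE$ be any set of edges and let $0<\delta\le\pi(\cE)$. Suppose that
\[
  \theta=e^{-11/\delta}\,\frac{\mu}{1+\ln\mu}\ \ge\ 1 .
\]
Then there is a coarse core of strength greater than $\theta$, each of whose
routes takes at least a fraction $\pi(\cE)-\delta$ of its steps along edges of
$\cE$.
\end{theorem}

Thus, for large $\mu$, every region that holds a fixed share of the centrality
is crossed by a core of strength at least of order $\mu/\ln\mu$. Two choices
of $\cE$ are of special interest. The second involves the inverse
participation ratio $Y_4=\sum_ix_i^4/(\sum_ix_i^2)^2$, the usual indicator of
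localization.

\begin{corollary}
\label{cor:local}
(a) If $1\le\theta<\mu/(1+\ln\mu)$, the edges that lie on no route of a core
of strength greater than $\theta$ have total centrality at most
\[
  11\Big/\ln\frac{\mu}{\theta(1+\ln\mu)} .
\]
(b) Let $h$ be a node of maximal NB centrality, and suppose that
$\theta=e^{-22/Y_4}\mu/(1+\ln\mu)\ge1$. Then there is a core of strength
greater than $\theta$ and length at most $8/Y_4$, all of whose routes pass
through $h$.
\end{corollary}

By (a), the cores of strength above $\mu/(\ln\mu)^2$ carry all but a fraction
$O(1/\ln\ln\mu)$ of the edge centrality. By (b), if $\mu\to\infty$ while $Y_4$
stays bounded away from zero, then a core of bounded length through the most
central node gives $\mu$ up to a factor $O(\ln\mu)$. The proofs are in
Method~\ref{m:local}.

\subsection*{When trees are needed}

Equation~\eqref{eq:psc} uses only structures of length one. The next result
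determines the range of maximum degrees in which length one is guaranteed to
suffice.

\begin{theorem}
\label{thm:threshold}
(a) If $\sqrt{\kmax}\le(1-\epsilon)\mu$ for some $0<\epsilon<1$, then
\[
  \kappa_1\le\mu\le4\epsilon^{-2}\,\kappa_1(3+\ln\kappa_1).
\]
(b) For all integers $K\ge2$ and $L\ge1$ and every $\epsilon>0$, there is a
network with $\kmax=K+1$ and $\mu\ge(1-\epsilon)\sqrt K$ in which every core
of length at most $L$ has strength $1$.
\end{theorem}

The proofs are in Methods~\ref{m:short} and~\ref{m:long}. The proof of (a)
also shows, with no condition on $\kmax$, that
\begin{equation}
  \max\{\sqrt{\kmax},\kappa_1\}\le\Lambda\le
  2\sqrt{\kmax}+2\kappa_1(3+\ln\kappa_1).
  \label{eq:adjacency}
\end{equation}
This is a rigorous counterpart of the estimates for $\Lambda$ proposed in
Refs.~\cite{CPS,PSC}. The same scale $\sqrt{\kmax}$ separates two regimes in
the work of Christoph, Morawski and Wigderson~\cite{CMW} on percolation near
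$1/\Lambda$.

\section*{Discussion}

Two extensions turn the list of subgraphs in Ref.~\cite{PSC} into one that is
complete up to a logarithm. The hubs need not share all their neighbors, since
minimum degrees on the two sides are enough. Moreover, a whole tree may act as
a single hub. By Eq.~\eqref{eq:adjacency} the second extension is never needed
for the adjacency matrix, whereas by Theorem~\ref{thm:threshold}(b) it is
needed at arbitrarily large depths for the NB matrix. Forbidding reversals
removes the feedback between a hub and its neighbors, but leaves feedback
along routes of any greater length.

For spreading processes, Theorem~\ref{thm:main} says that the message-passing
threshold of a network is always within a logarithmic factor of the
message-passing threshold of one of its coarse cores. It also gives spectral
immunization a combinatorial form. To bring $\mu$ down to a value $\theta\ge1$
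by removing nodes or edges, one must destroy every core of strength greater
than $\theta$. Conversely, any removal that does so leaves
$\mu\le10\,\theta(10+\ln\theta)$.

These results concern the worst case and are informative when $\mu$ is large.
We have not optimized the explicit constants, and those of
Theorem~\ref{thm:local} are too large for numerical use on the data of
Ref.~\cite{PSC}. On those data Eq.~\eqref{eq:psc} is considerably more
accurate than our bounds require. The networks of Method~\ref{m:optimal}
suggest a reason: they reach the logarithmic factor by superposing equal
contributions from many scales of degree, which may be uncommon in practice.
Our results do not locate the second percolation transition reported in
Ref.~\cite{PSC}. It also remains open whether the factor $e^{-11/\delta}$ in
Theorem~\ref{thm:local} can be replaced by a power of $\delta$.

\section*{Methods}
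\setcounter{subsection}{0}
\renewcommand{\thesubsection}{M\arabic{subsection}}
\makeatletter\renewcommand{\p@subsection}{}\makeatother

\subsection{Walk counts and the lower bound}
\label{m:walks}

Let $\Gamma$ be a finite multigraph without loops. A walk on $\Gamma$ is NB if
it never uses the same edge twice in succession. If $n_m(\Gamma)$ is the
number of NB walks of length $m$, then the spectral radius of the NB matrix
$B$ is $\mu(\Gamma)=\lim_mn_m(\Gamma)^{1/m}$. The Ihara--Bass
formula~\cite{Bass,KS} states that
\[
  \det(I-zB)=(1-z^2)^{|E|-|V|}\det H(z),\qquad H(z)=I-zA+z^2(D-I),
\]
where $V$, $E$, $A$ and $D$ are the node set, edge set, adjacency matrix and
diagonal degree matrix of $\Gamma$. The quadratic form of $H(z)$ is
\begin{equation}
  y^TH(z)y=(1-z^2)\sum_iy_i^2
  -\sum_{\{i,j\}\in E}\bigl(2zy_iy_j-z^2y_i^2-z^2y_j^2\bigr).
  \label{eq:form}
\end{equation}
We have $H(0)=I$, and $\det H(z)\ne0$ when $0\le z<1$ and $z\mu(\Gamma)<1$.
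Continuity of the eigenvalues gives the standard consequence (see, e.g.,
Ref.~\cite{Hsieh})
\begin{equation}
  y^TH(z)y\ge0\quad\text{for all }y,\qquad
  \text{if }0\le z<1\text{ and }z\mu(\Gamma)\le1.
  \label{eq:psd}
\end{equation}

Given a rooted forest in $G$ and a set $\cL$ of links of type $(s,t)$, define
a bipartite multigraph $\Gamma_\cL$ as follows. Its nodes are a left copy and
a right copy of every tree. Each link of $\cL$ is an edge between the left
copy of its sender and the right copy of its receiver.

\begin{lemma}
\label{lem:lift}
$\mu(\Gamma_\cL)\le\mu^\ell$, where $\ell=s+t+1$.
\end{lemma}

\begin{proof}
An NB walk of length $m$ on $\Gamma_\cL$ is a sequence of links, traversed
alternately forwards and backwards, in which consecutive links are distinct
and share their receiver or their sender. Join consecutive links by the path
between their endpoints in the shared tree. These paths have lengths at most
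$2t$ and $2s$ alternately, so we obtain a walk on $G$ of length at most
$\ell m$.

This walk is NB. Indeed, tree paths do not backtrack, and links are not tree
edges. If a connecting path has length zero, then the two links are distinct
directed edges with the same head or the same tail, so they are distinct
edges.

The walk on $G$ determines its sequence of non-forest steps. Together with the
side on which the original walk starts, this sequence determines the original
walk. Hence $n_m(\Gamma_\cL)\le2\sum_{m'\le\ell m}n_{m'}(G)$. Take $m$-th
roots and use $\mu>1$.
\end{proof}

If $\cL$ is the link set of a coarse core, every NB walk on $\Gamma_\cL$ can
be prolonged by two steps in at least $(a-1)(b-1)$ ways. Therefore
$(a-1)(b-1)\le\mu(\Gamma_\cL)^2\le\mu^{2\ell}$, which proves $\kappa\le\mu$.

\subsection{Pruning}
\label{m:pruning}

We label trees by their roots, and write $r$ and $r'$ for the sender and the
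receiver of a link. A set $\cL$ of links of one type is \emph{$\theta$-free}
if none of its subsets is the link set of a core of strength greater than
$\theta$. The usual pruning procedure for cores gives the following bound.

\begin{lemma}
\label{lem:prune}
Let $\cL$ be $\theta$-free, with routes of length $\ell$. For every $\eta>0$
there is a partition $\cL=\cL_1\cup\cL_2$ such that each tree sends at most
$1+\eta\theta^\ell$ links of $\cL_1$ and receives at most $1+\theta^\ell/\eta$
links of $\cL_2$. Consequently, for all real numbers $y_r$ and all
$\alpha,\beta,\tau>0$,
\begin{equation}
  \sum_{\cL}\min\Bigl\{\tau\alpha^2y_r^2,\ \frac{\beta^2y_{r'}^2}{\tau}\Bigr\}
  \le\Bigl(\tau\alpha^2+\frac{\beta^2}{\tau}+2\theta^\ell\alpha\beta\Bigr)
  \sum_ry_r^2 .
  \label{eq:min}
\end{equation}
\end{lemma}

\begin{proof}
Put $a=\lfloor\eta\theta^\ell\rfloor+2$ and
$b=\lfloor\theta^\ell/\eta\rfloor+2$, so that $(a-1)(b-1)>\theta^{2\ell}$. If
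a tree sends between $1$ and $a-1$ of the remaining links, move these links to
$\cL_1$. If a tree receives between $1$ and $b-1$ of the remaining links, move
these links to $\cL_2$. Repeat as long as possible. Each tree is treated at
most once in each role. No links remain at the end, since they would form a
core of strength greater than $\theta$.

To obtain Eq.~\eqref{eq:min}, choose $\eta=\beta/(\alpha\tau)$ and bound the
minimum by its first entry on $\cL_1$ and by its second entry on $\cL_2$.
\end{proof}

\subsection{The forests generated by the centrality}
\label{m:forest}

The partition used here is a shifted shortest-path partition, as in
Ref.~\cite{MPX}, with shifts given by the centrality. Test vectors that decay
geometrically along trees have been used with $H(z)$ in Ref.~\cite{Hsieh}.
What drives our argument is the variation of the decay rate.

For Theorem~\ref{thm:local} we need positive weights
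$\omega_{ij}=\omega_{ji}$ on the edges. Let $\mu_\omega$ be the spectral
radius of the weighted NB matrix. In this Method and the next, $v$ is a
nonzero non-negative eigenvector of that matrix, and $x$ is the corresponding
centrality:
\begin{equation}
  \mu_\omega v_{i\to l}=\omega_{il}\sum_{j\sim i,\ j\ne l}v_{j\to i},
  \qquad x_i=\sum_{j\sim i}v_{j\to i}.
  \label{eq:weighted}
\end{equation}
The choice $\omega\equiv1$ gives back Eq.~\eqref{eq:eigen}.

For $0<p<1/\max\omega$, set $p_{ij}=p\,\omega_{ij}<1$ and
\begin{equation}
  X_i(p)=\max_{j,\,\gamma}\ x_j\prod_{e\in\gamma}p_e ,
  \label{eq:envelope}
\end{equation}
where $\gamma$ ranges over the paths from $j$ to $i$, including the path of
length zero when $j=i$. Allowing arbitrary walks does not change the maximum.
Hence $X_i>0$, $X_i\ge x_i$, and
\begin{equation}
  p_{ij}\le X_j/X_i\le1/p_{ij}\qquad\text{for every edge }\{i,j\}.
  \label{eq:lipschitz}
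\end{equation}
Call $i$ a root if $X_i=x_i$. Any other node $i$ has a neighbor $j$ with
$X_i=p_{ij}X_j$, and we take as its parent the first such neighbor in a fixed
ordering of the nodes. Since $X$ increases strictly from child to parent, this
defines a rooted forest $F(p)$ that covers all nodes. In the tree of a root
$r$, the value $X_i$ equals $x_r$ times the product of the $p_e$ along the
tree path from $r$ to $i$.

Give each edge outside $F(p)$, and each of its two links, the \emph{weight}
$w_{ij}=p_{ij}X_iX_j$. Thus $w_{ij}$ equals $x_rx_{r'}$ times the product of
the $p_e$ over the steps of the route. Let $W_\ell$ be the total weight of the
undirected non-forest edges whose routes have length $\ell$, and define
\[
  W=\sum_\ell W_\ell,\qquad \Phi=\sum_{\text{roots }r}x_r^2,\qquad
  \Psi=W-\Phi .
\]

\begin{lemma}
\label{lem:forest}
(a) $\Phi$ is positive and non-increasing in $p$.

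(b) $\Psi$ is continuous and piecewise polynomial in $p$. Except at finitely
many values of $p$,
\begin{equation}
  \frac{d\Psi}{d\ln p}=\sum_\ell\ell\,W_\ell .
  \label{eq:derivative}
\end{equation}

(c) If $p\mu_\omega\ge1$, then $W\ge\frac12p\mu_\omega\Phi$.
\end{lemma}

\begin{proof}
(a) Each $X_i$ is non-decreasing in $p$, so the set of roots can only shrink.
A node that maximizes $x$ is always a root.

(b) If $j$ is the parent of $i$, then $p_{ij}X_iX_j=X_i^2$. Therefore
\[
  \Psi=\sum_{\text{all edges }\{i,j\}}p_{ij}X_iX_j-\sum_{\text{all nodes }i}X_i^2 .
\]
This expression is continuous, although $W$ and $\Phi$ may jump. Each $X_i$ is
a maximum of finitely many monomials in $p$. After finitely many points are
removed, the range of $p$ therefore splits into open intervals on which every
$X_i$ is a single monomial. Two monomials that touch inside such an interval
without crossing are identical. So each of the inequalities $X_i\ge x_i$ and
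$X_i\ge p_{ij}X_j$ is either always strict or always an equality on the
interval, and the forest is constant there. On the interval $\Phi$ is constant
and $W_\ell$ is a constant multiple of $p^\ell$, which gives
Eq.~\eqref{eq:derivative}.

(c) Let $r$ be a root and start from $x_r=\sum_{j\sim r}v_{j\to r}$. Expand
every term directed from a child to its parent by Eq.~\eqref{eq:weighted}, and
repeat down the tree. The result is
\[
  x_r=\sum_{\text{links }i\to j\text{ sent by }r}
  \Bigl(\prod_{e\in[r,i]}\frac{\omega_e}{\mu_\omega}\Bigr)v_{j\to i},
\]
where $[r,i]$ is the tree path. Equation~\eqref{eq:weighted} also gives
$v_{j\to i}\le\omega_{ij}x_j/\mu_\omega\le\omega_{ij}X_j/\mu_\omega$. Multiply
by $x_r$ and let $s_i$ be the depth of $i$. Then
\[
  x_r^2\le\sum_{\text{links }i\to j\text{ sent by }r}
  (p\mu_\omega)^{-s_i-1}w_{ij}.
\]
Each non-forest edge gives two links, so summing over the roots yields
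$\Phi\le2W/(p\mu_\omega)$.
\end{proof}

\subsection{The weight of a class of links}
\label{m:class}

Define $g(q)=q\,(1+\ln(1/q))$. This function increases on $(0,1]$, and
$g(1)=1$. A \emph{class} is a set $\cL$ of links $i\to j$ of $F(p)$ that share
their type and the three numbers
\[
  \alpha=X_i/x_r\le1,\qquad \beta=X_j/x_{r'}\le1,\qquad q=p_{ij}<1 .
\]

\begin{lemma}
\label{lem:class}
Let $\cL$ be a class with routes of length $\ell$.

(a) If $\cL$ is $\theta$-free, then
$\sum_\cL w_{ij}\le[\alpha^2+\beta^2+2\theta^\ell\alpha\beta\,g(q)]\,\Phi$.

(b) If $\alpha\beta q\le\mu^{-\ell}$, where $\mu$ is the unweighted
eigenvalue, then $\sum_\cL w_{ij}\le2\Phi$.
\end{lemma}

\begin{proof}
(a) Let $\sigma$ be the measure on $[q,1/q]$ with density $1/(2\tau)$ and an
additional mass $1/2$ at each endpoint. Then
\[
  \int d\sigma=1+\ln(1/q),\qquad
  \int\tau\,d\sigma=\int\tau^{-1}d\sigma=1/q .
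\]
By Eq.~\eqref{eq:lipschitz}, $X_j/X_i$ lies in $[q,1/q]$. Splitting the
integral at that point gives two equal halves of the identity
\begin{equation}
  X_iX_j=\int\min\{\tau X_i^2,\ X_j^2/\tau\}\,d\sigma(\tau).
  \label{eq:product}
\end{equation}
Apply Eq.~\eqref{eq:min} with $y_r=x_r$, integrate it against $\sigma$, and
multiply by $q$.

(b) Put $z=\alpha\beta q<1$, so that $w_{ij}=zx_rx_{r'}$. By
Lemma~\ref{lem:lift}, $z\mu(\Gamma_\cL)\le1$. By Eq.~\eqref{eq:lipschitz},
\[
  w_{ij}\le\min\{X_i^2,X_j^2\}\le\min\{x_r^2,x_{r'}^2\}.
\]
Thus $z\le x_r/x_{r'}\le1/z$, which implies
$x_r^2+x_{r'}^2\le(z+1/z)x_rx_{r'}$ and hence
\[
  2zx_rx_{r'}-z^2x_r^2-z^2x_{r'}^2\ge(1-z^2)\,w_{ij}.
\]
Apply Eqs.~\eqref{eq:form} and~\eqref{eq:psd} to $\Gamma_\cL$, with the vector
equal to $x_r$ on both copies of the tree $r$. This gives
$0\le(1-z^2)(2\Phi-\sum_\cL w_{ij})$.
\end{proof}

\subsection{Upper bounds on the largest eigenvalue}
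\label{m:upper}

Both upper bounds of Theorem~\ref{thm:main} follow from one inequality.

\begin{lemma}
\label{lem:blowup}
If $1/\mu\le p_0<p_1<1/\kappa$, then
\begin{equation}
  \frac{p_0\mu}{2}\le1+\frac{2}{(1-p_1^2)\ln(p_1/p_0)}
  +\frac{\kappa\,g(p_1)}{(1-p_1\kappa)^2}.
  \label{eq:master}
\end{equation}
\end{lemma}

\begin{proof}
Take $\omega\equiv1$ and $p\in[p_0,p_1]$. Write $\Phi_0=\Phi(p_0)$ and
$c=1/(1-p_1^2)$, and let $\xi$ be the last term of Eq.~\eqref{eq:master}. The
links of type $(s,t)$ form a $\kappa$-free class with $\alpha=p^s$,
$\beta=p^t$ and $q=p$. Sum Lemma~\ref{lem:class}(a) over the $\ell$ types with
$s+t+1=\ell$, and divide by two because each edge gives two links. Since
$\Phi\le\Phi_0$, we obtain
\[
  W_\ell\le\bigl[c+\ell\,(p_1\kappa)^{\ell-1}\kappa\,g(p_1)\bigr]\Phi_0 .
\]
The second terms in the bracket sum over $\ell$ to $\xi$. Hence the numbers
$u_\ell=\min\{W_\ell/\Phi_0,\,c\}$ satisfy
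\[
  \sum_\ell u_\ell\ge W/\Phi_0-\xi\ge R,\qquad\text{where }R=\Psi/\Phi_0-\xi .
\]
They also satisfy
\[
  \Bigl(\sum_\ell u_\ell\Bigr)^2\le2\sum_\ell u_\ell\sum_{\ell'\le\ell}u_{\ell'}
  \le2c\sum_\ell\ell\,u_\ell .
\]

By Lemma~\ref{lem:forest}(c), $R(p_0)\ge p_0\mu/2-1-\xi$. If $R(p_0)\le0$,
Eq.~\eqref{eq:master} follows at once. Otherwise $R$ stays positive, because
$\Psi$ is non-decreasing, and Eq.~\eqref{eq:derivative} gives
\[
  \frac{dR}{d\ln p}\ge\frac{R^2}{2c}
\]
outside a finite set. Since $R$ is continuous, we may integrate:
\[
  \frac1{R(p_0)}>\frac1{R(p_0)}-\frac1{R(p_1)}\ge\frac{\ln(p_1/p_0)}{2c}.
\]
Together with the lower bound on $R(p_0)$, this is Eq.~\eqref{eq:master}.
\end{proof}

\subsubsection*{The explicit bound}

Suppose that $\mu>10\kappa(10+\ln\kappa)$. Take $p_0=20/\mu$ and $p_1=40/\mu$,
and put $z=p_1\kappa$. Then $p_1\le z<0.4$ and $z\ln\kappa<4-10z$. Therefore
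\[
  \kappa\,g(p_1)=g(z)+z\ln\kappa<5-10z\le5(1-z)^2 .
\]
Equation~\eqref{eq:master} now gives $10\le1+2/(0.84\ln2)+5<9.5$, a
contradiction. This proves Eq.~\eqref{eq:explicit}.

\subsubsection*{The asymptotic bound}

It suffices to consider a sequence of networks with $\kappa\to\infty$ and
$\mu\ge\kappa\ln\kappa$. By Eq.~\eqref{eq:explicit},
$\ln\mu=(1+o(1))\ln\kappa$. Fix $m\ge10$ and take $p_0=m^2/\mu$ and
$p_1=(m^2+m)/\mu$. Then $p_1\kappa\to0$ and $\ln(p_1/p_0)\ge1/(2m)$, so
Eq.~\eqref{eq:master} gives
\[
  \frac{m^2}{2}-4m-1-o(1)\le(1+o(1))\,(m^2+m)\,\frac{\kappa\ln\kappa}{\mu}.
\]
Hence $\limsup\mu/(\kappa\ln\kappa)\le(m^2+m)/(m^2/2-4m-1)$. Letting
$m\to\infty$ proves Eq.~\eqref{eq:sharp}.

\subsubsection*{Finding the core}

When $\omega\equiv1$, each $\ln X_i$ is a convex, piecewise linear function of
$\ln p$ with slopes in $\{0,\dots,N-1\}$. There are thus at most $N^2$
intervals in the proof of Lemma~\ref{lem:forest}(b), each with one forest. For
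each of these forests, each type and each pair $(a,b)$, pruning decides
whether a core exists. The proofs above use only that the link sets of these
forests are $\kappa$-free. They therefore remain valid with $\kappa$ replaced
by the largest strength found, or by the strength $1$ of a cycle if no core is
found.

\subsection{Optimality of the logarithmic factor}
\label{m:optimal}

The construction is a sparse version of the kernel $1/\sqrt{ij}$, a known
source of logarithmic gaps between eigenvalues and densities~\cite{BN}. Fix
$0<\epsilon<1$, let $d\to\infty$, and put
\[
  \rho=1+\epsilon,\qquad J=\lfloor(1-\epsilon)\ln d/\ln\rho\rfloor .
\]
Take disjoint layers $V_1,\dots,V_{J^2}$ with
$|V_m|=\lceil d^2\rho^{2m}\rceil$. Whenever $0<|m-n|\le J$, place
$\lceil d^3\rho^{m+n}\rceil$ edges between $V_m$ and $V_n$, so that on each
side the degrees differ by at most one. A simple bipartite graph with that
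many edges and the smallest sum of squared degrees has this property.

Since $d\rho^{-J}\ge d^\epsilon\to\infty$, every node of $V_m$ has
$(1+o(1))\,d\rho^{n-m}$ neighbors in each such $V_n$, uniformly in $m$ and
$n$. In particular $\kmax=O(d^{2-\epsilon})$.

\emph{The eigenvalue.} Let $y$ equal $|V_m|^{-1/2}$ on $V_m$. Then
$(Ay)_i\le(2+o(1))\,dJ\,y_i$ for all $i$, with asymptotic equality outside the
first and last $J$ layers. All layers contribute equally to $\|y\|^2$, so
$\Lambda=(2+o(1))\,dJ$. Equation~\eqref{eq:psd} with
$z=1/\max\{\mu,\sqrt{\kmax}\}$ gives
$\Lambda\le1/z+z\kmax\le\mu+2\sqrt{\kmax}$. Using $\ln\rho\le\epsilon$, we
find
\begin{equation}
  \mu\ge(2-o(1))\,\frac{1-\epsilon}{\epsilon}\,d\ln d .
  \label{eq:exmu}
\end{equation}

\emph{Cores of length one.} Let $m$ be the highest layer containing a sender
and $n$ the highest layer containing a receiver. Consider a sender in $V_m$
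and a receiver in $V_n$. Summing geometric series gives
\[
  a\le(1+o(1))\,\frac{d\rho^{\,n-m+1}}{\rho-1},\qquad
  b\le(1+o(1))\,\frac{d\rho^{\,m-n+1}}{\rho-1}.
\]
The strength is therefore at most $(1+o(1))\,d(1+\epsilon)/\epsilon$.

\emph{Longer cores.} Suppose that a core of type $(s,t)$ has link set $\cL$,
with $S$ senders and $T$ receivers. The tails of its links lie in a set of at
most $S\kmax^s$ nodes, and the heads in a set of at most $T\kmax^t$ nodes.
Hence
\begin{equation}
  \sqrt{aS\cdot bT}\le|\cL|\le\Lambda\sqrt{ST\kmax^{\ell-1}} .
  \label{eq:crude}
\end{equation}
Since $\Lambda\ge\sqrt{\kmax}$, the strength for $\ell\ge2$ is at most
\[
  \sqrt{\kmax}\,\bigl(\Lambda/\sqrt{\kmax}\bigr)^{1/\ell}
  \le\bigl(\Lambda\sqrt{\kmax}\bigr)^{1/2}=o(d).
\]

We conclude that $\kappa\le(1+o(1))\,d(1+\epsilon)/\epsilon$. If the graph is
disconnected, keep a component with the largest NB eigenvalue, which preserves
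both this bound and Eq.~\eqref{eq:exmu}. Then $\kappa\to\infty$ by
Eq.~\eqref{eq:explicit}, and
\[
  \liminf_{d\to\infty}\frac{\mu}{\kappa\ln\kappa}\ge
  2\,\frac{1-\epsilon}{1+\epsilon}.
\]
Letting $\epsilon\to0$ sufficiently slowly completes the proof of
Theorem~\ref{thm:main}.

\subsection{Localization of the centrality}
\label{m:local}

We first check that $\pi$ is well defined. For the unweighted eigenvector,
Eq.~\eqref{eq:eigen} reads $\mu v_{i\to j}=x_i-v_{j\to i}$. Thus
\[
  \mu\sum_{j\sim i}v_{i\to j}v_{j\to i}=x_i^2-\sum_{j\sim i}v_{j\to i}^2 .
\]
Summing over $i$ gives $2\mu Z\le\sum_ix_i^2$. At a node $h$ of maximal
centrality we have $v_{j\to h}\le x_j/\mu\le x_h/\mu$, so the right-hand side
is at least $(1-1/\mu)x_h^2$. Hence $Z>0$, and the set $\cE_h$ of edges at $h$
satisfies
\begin{equation}
  \pi(\cE_h)\ge2\Bigl(1-\frac1\mu\Bigr)\frac{x_h^2}{\sum_ix_i^2}
  \ge2\Bigl(1-\frac1\mu\Bigr)Y_4 .
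  \label{eq:hub}
\end{equation}

The next lemma is an instance of the variational principle for Perron
eigenvalues.

\begin{lemma}
\label{lem:tilt}
Let $\omega=M\ge1$ on $\cE$ and $\omega=1$ elsewhere. Then
$\mu_\omega\ge M^{\pi(\cE)}\mu$.
\end{lemma}

\begin{proof}
Let $v$ be the unweighted eigenvector, and let $\bar e$ be the reverse of a
directed edge $e$. Give the NB walk $(e_1,\dots,e_m)$ the mass
$v_{e_1}v_{\bar e_m}\mu^{1-m}/(2Z)$. Summing from both ends with
Eq.~\eqref{eq:eigen} shows that, for each $k$, the walks with $e_k=e$ have
total mass $v_ev_{\bar e}/(2Z)$. The masses thus form a probability
distribution, under which the mean number of steps in $\cE$ is $m\pi(\cE)$. By
Jensen's inequality,
\[
  M^{m\pi(\cE)}\le\frac{\max_ev_e^2}{2Z}\,\mu^{1-m}
  \sum_{(e_1,\dots,e_m)}\ \prod_{k=1}^m\omega_{e_k}.
\]
The $m$-th root of the last sum tends to $\mu_\omega$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
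Suppose that no such core exists. Put $f=\pi(\cE)$ and $M=e^{11/\delta}$, and
build the forests of Method~\ref{m:forest} with the weights of
Lemma~\ref{lem:tilt}. Let $p$ range over $[p_0,p_1]$, where
\[
  p_1=M^{\delta-f}/\mu\le1/\mu,\qquad p_0=e^{-4}p_1 .
\]
This range is admissible, because every edge has
\[
  p_e\le\frac M\mu=\frac1{\theta(1+\ln\mu)}<1 .
\]
Let $\Phi_0=\Phi(p_0)$ and $R=\Psi/\Phi_0$. Lemma~\ref{lem:tilt} gives
$p_0\mu_\omega\ge e^7$, so Lemma~\ref{lem:forest}(c) gives
$R(p_0)\ge e^7/2-1>256$.

Group the links by their type, by the number of edges of $\cE$ on each of the
two tree paths, and by whether the link itself lies in $\cE$. Each group is a
class, and at most $2\ell^3$ groups have length $\ell$. Consider a group whose
routes take $n$ steps in $\cE$, so that $\alpha\beta q=p^\ell M^n$.

If $n<(f-\delta)\ell$, then $\alpha\beta q\le\mu^{-\ell}$, and the group has
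weight at most $2\Phi$ by Lemma~\ref{lem:class}(b).

If $n\ge(f-\delta)\ell$, then the group is $\theta$-free by our supposition.
Moreover $\alpha\beta\le(M/\mu)^{\ell-1}\le\theta^{1-\ell}$ and
$g(q)\le g(M/\mu)\le1/\theta$. The group has weight at most $4\Phi$ by
Lemma~\ref{lem:class}(a).

Each edge gives two links, so $W_\ell\le4\ell^3\Phi_0$. The lengths
$\ell\le(R/8)^{1/4}$ therefore contribute at most $R\Phi_0/2$ to $W$. As
$W\ge R\Phi_0$, the remaining lengths contribute at least $R\Phi_0/2$. By
Eq.~\eqref{eq:derivative},
\[
  \frac{dR}{d\ln p}\ge\Bigl(\frac R8\Bigr)^{1/4}\frac R2\ge\frac{R^{5/4}}4,
  \qquad\text{so}\qquad\frac{d\,R^{-1/4}}{d\ln p}\le-\frac1{16}.
\]
Since $\ln(p_1/p_0)=4$, the positive continuous function $R^{-1/4}$ decreases
by at least $1/4$ between $p_0$ and $p_1$. But its initial value is less than
$1/4$, a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:local}]
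(a) Let $\cE$ be the set of edges in question and let $\delta$ be the stated
bound, so that $\theta=e^{-11/\delta}\mu/(1+\ln\mu)$. If $\pi(\cE)>\delta$,
Theorem~\ref{thm:local} gives a core of strength greater than $\theta$ whose
routes meet $\cE$. This contradicts the definition of $\cE$.

(b) The hypothesis implies $\mu\ge2$, so $\pi(\cE_h)\ge Y_4$ by
Eq.~\eqref{eq:hub}. Apply Theorem~\ref{thm:local} to $\cE_h$ with
$\delta=Y_4/2$. Every route of the resulting core has at least $\ell Y_4/2$
steps incident to $h$. A route consists of two paths joined by an edge, so it
visits $h$ at most twice and has at most four such steps. Hence
$\ell\le8/Y_4$.
\end{proof}

\subsection{Networks without very large hubs}
\label{m:short}

We prove Theorem~\ref{thm:threshold}(a) and Eq.~\eqref{eq:adjacency}. Regard
every node as a tree. The set of all directed edges is then $\kappa_1$-free.
Apply Lemma~\ref{lem:prune} with $\eta=1/(2\kappa_1)$. Each node sends at most
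one link of $\cL_1$ and receives at most $1+2\kappa_1^2\le4\kappa_1^2$ links
of $\cL_2$.

For every edge with an orientation in $\cL_1$, select one such orientation
$i\to j$ and set $P_{ij}=1$. Let all other entries of $P$ vanish. Each row of
$P$ has at most one nonzero entry, so $\|P\|\le\sqrt{\kmax}$. The other edges
have both orientations in $\cL_2$. They form a graph $G_0$ of maximum degree
at most $4\kappa_1^2$, whose adjacency matrix $A_0$ satisfies $A=P+P^T+A_0$.

Let $y$ be a non-negative unit vector. Define $Q(\tau)$ as the sum of
$\min\{\tau y_i^2,y_j^2/\tau\}$ over the directed edges $i\to j$ of $G_0$. As
in Eq.~\eqref{eq:product},
\[
  y^TA_0y=\int_0^\infty Q(\tau)\,\frac{d\tau}{2\tau}.
\]
For $\tau\in[1/(2\kappa_1),2\kappa_1]$ we use Eq.~\eqref{eq:min}, which gives
$Q(\tau)\le\tau+1/\tau+2\kappa_1$. This range contributes at most
$2\kappa_1+2\kappa_1\ln(2\kappa_1)$. Outside it we use the degree bound, which
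gives $Q(\tau)\le4\kappa_1^2\min\{\tau,1/\tau\}$ and a contribution of at most
$2\kappa_1$. Therefore
\begin{equation}
  \|A_0\|\le2\kappa_1(3+\ln\kappa_1).
  \label{eq:A0}
\end{equation}
This proves the upper bound in Eq.~\eqref{eq:adjacency}. The lower bound
follows from the largest star and from Eq.~\eqref{eq:crude} with $\ell=1$,
which holds in any network.

Now let $z=1/\mu$. Equation~\eqref{eq:eigen} implies
$(\mu^2-1)v_{j\to i}=\mu x_j-x_i$, and summing over $j\sim i$ gives $H(z)x=0$.
In Eq.~\eqref{eq:form}, combine each selected edge $i\to j$ with the term of
its tail:
\[
  (1-z^2)x_i^2-(2zx_ix_j-z^2x_i^2-z^2x_j^2)=(x_i-zx_j)^2 .
\]
Dropping the non-negative terms $z^2x_i^2+z^2x_j^2$ on the edges of $G_0$, we
obtain
\[
  0=x^TH(z)x\ge(1-z^2)\,\|x-zPx\|^2-z\,x^TA_0x .
\]
If $\sqrt{\kmax}\le(1-\epsilon)\mu$, then $\|x-zPx\|\ge\epsilon\|x\|$. Also
$\mu^2\ge\kmax\ge2$, so $1-z^2\ge1/2$. Hence $\mu\le2\epsilon^{-2}\|A_0\|$,
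and Eq.~\eqref{eq:A0} completes the proof.

\subsection{Networks that require long cores}
\label{m:long}

We prove Theorem~\ref{thm:threshold}(b). Take two copies of the rooted tree of
height $n\ge2$ in which every non-leaf has $K$ children. Join corresponding
leaves by disjoint paths of length $4L$. Then $\kmax=K+1$.

Extend the second tree along the connecting paths, leaving out the last edge
of each. The edges left out form the links of a core with $a=b=K^n$ and
$\ell=2n+4L$. Hence
\[
  \mu\ge(K^n-1)^{1/(2n+4L)},
\]
which exceeds $(1-\epsilon)\sqrt K$ for large $n$.

Suppose that some core of type $(s,t)$ and length $\ell\le L$ has strength
greater than $1$. Reversing its links if necessary, we may assume that
$a\ge3$. A tree whose nodes all have degree at most two in $G$ is incident to
at most two ends of non-tree edges. Thus every sending tree contains, at depth
at most $s$, a node of degree at least three in $G$.

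The construction in Lemma~\ref{lem:lift} now yields arbitrarily long NB walks
on $G$, all of whose nodes lie within distance $2s+1+2t<2L$ of a node of
degree at least three. Such walks avoid the midpoints of the connecting paths.
But deleting these midpoints leaves a forest, on which NB walks have bounded
length. This contradiction completes the proof.

\end{document}
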